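# The Cubic Cost of Single-Bit Anytime-Feasible Resource Allocation over Switching Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast $n$ agents can allocate a resource when each broadcasts one of $q$ symbols per round and the allocation must stay feasible through any link outage. The network is a $B$-connected sequence of weight-balanced digraphs with weights at least $1$ and weighted degrees at most $\Delta$. For convex costs on boxes of comparable widths, and $\Delta\ge\min\{q+1,400\}$, the optimal worst-case number of rounds to reach accuracy $\varepsilon$ is

$$\Theta\Big(\frac{\Delta B\,n^3}{\min\{q,n\}}\log\frac1\varepsilon\Big).$$

The proof has three parts.

First, we give an algorithm that attains this bound. It satisfies the demand and box constraints in every round, and needs neither smoothness nor strong convexity.

Second, we show that feasibility forces every deterministic protocol into a Laplacian form, whatever its memory or coding.

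Third, we use this form to prove the matching lower bound, already for perfectly conditioned quadratic costs.

Thus one bit per round suffices for linear convergence to the exact optimum, but the time must be cubic in $n$. Doubling the alphabet halves the order of the time, until the alphabet has $n$ symbols.

## 1. Introduction

Economic dispatch and CPU scheduling divide a fixed demand among agents with private costs. Laplacian-gradient methods [2, 3, 4] suit these problems because every iterate meets the demand, even while the network is disconnected. With real-valued messages, Doan and Olshevsky [5] obtain a convergence time quadratic in $n$ on switching undirected graphs. They leave local constraints open.

Doostmohammadian and Pequito [1] ask whether one bit per round is enough, and propose

$$\mathbf x(k+1)=\mathbf x(k)-\tau L(k)\,\mathrm{sgn}\,\nabla F(\mathbf x(k)).$$

This iteration preserves the demand, but it stops whenever all gradient signs agree, which can happen far from the optimum. Take two agents on a unit edge, with costs $x^2/2$, initial state $(-1,3)$ and $\tau<1/2$. The iteration stops at $0<x_1\le2\tau$, whereas the optimum is $(1,1)$. It therefore remains to decide whether one bit permits exact feasible optimization, and at what cost in time.

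Related work concerns averaging. One-bit linear convergence is known on fixed graphs [6]. Ternary messages give polynomial convergence when a connected set of edges recurs [7]. Quantized averaging on general $B$-connected sequences, with a residual error, is analyzed in [8]. Quadratic lower bounds are known for smooth memoryless updates [9] and for a class of local load-balancing rules [10].

The closest results concern anonymous dynamic networks. Blanc, Di Luna and Viglietta [11] show that general computation is possible with one-bit broadcasts. They also prove that learning all inputs from a universe of size $M$ takes $\Omega(n^2\log(M/n)/\log n)$ rounds. Castronuovo, Dennunzio and Margara [12] spread integer credit in $O(n^3)$ one-bit rounds by sweeping a common threshold, in order to estimate $n$, and give lower bounds for their transfer rules. Neither work requires feasible intermediate outputs, and the rule of [12] can create or lose credit.

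Our contributions are as follows.

1. **Exact feasible optimization with one bit.** We obtain linear convergence for nonsmooth convex costs with hard box constraints, on all $B$-connected balanced sequences (Theorem 1 and Corollary 1).
2. **Necessity of the Laplacian form.** Any protocol that stays feasible through outages moves resource by a Laplacian applied to a function of the broadcast symbols (Theorem 2).
3. **A lower bound for all such protocols.** It matches the upper bound in $n,q,\Delta,B$ and $\varepsilon$, even for agents with distinct programs and unlimited memory (Theorem 3). In the worst case, one-bit messages require a factor $\Theta(n/\log n)$ *more* total communication than messages of $\log n$ bits.

**Outline.** Section 2 defines the model. Sections 3 and 4 present and analyze the algorithm. Section 5 proves the lower bound, and Section 6 concludes.

**Notation.** Logarithms have base $2$, $\mathbf 1$ is the all-ones vector, and $r^\pm=\max\{\pm r,0\}$. Scalar functions act on vectors entrywise. All implied constants are absolute.

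## 2. Problem Formulation

We consider

$$\min\ F(\mathbf x)=\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^nx_i=b,\quad x_i\in X_i=[\underline x_i,\overline x_i].$$

Let $F^*$ be the optimal value and $\overline F=F-F^*$.

**Assumption 1 (Instances).** Each $f_i$ is convex and $1$-Lipschitz on $X_i$. The box widths lie in $[1/\rho,1]$ for a known integer $\rho\ge1$. Agent $i$ is given $f_i$, $X_i$ and $x_i(0)\in X_i$, and the demand is $b=\sum_ix_i(0)$.

The two constants $1$ only fix the units.

### 2.1 Network Model and Protocols

In round $k$, agent $i$ hears agent $j$ if $W_{ij}(k)>0$. Fix an integer $\Delta\ge1$. A graph is *admissible* if it has no loops, its nonzero weights are at least $1$, and $W\mathbf 1=W^\top\mathbf 1\le\Delta\mathbf 1$. Its Laplacian is $L=\mathrm{diag}(W\mathbf 1)-W$. A sequence is *$B$-connected* if the union of any $B$ consecutive graphs is strongly connected.

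**Definition 1 (Protocol).** Let $q\ge2$. In round $k$, agent $i$ broadcasts a symbol $\phi_i(k)\in\{0,\dots,q-1\}$. It then receives the multiset of pairs $(\phi_j(k),W_{ij}(k))$ from the agents it hears. Both $\phi_i(k)$ and $x_i(k)$ are arbitrary deterministic functions of $i$, $k$, the parameters $n,q,\Delta,B,\rho,\varepsilon$, the local data, and the receptions before round $k$.

An agent does not see the links before broadcasting. A message identifies its sender only if the symbol does.

**Definition 2 (Safety).** A protocol is *safe* if $\mathbf x(k)$ is feasible for every $k$, every instance and every admissible sequence, connected or not.

Laplacian methods preserve the demand in exactly this sense. Safety is also what anytime feasibility means when $B$ is only known to be finite, because every finite admissible sequence extends to one that is $B$-connected for some $B$.

Let $K^*$ be the least $K$ such that some safe protocol guarantees $\overline F(\mathbf x(K))\le n\varepsilon$ for all instances and all admissible $B$-connected sequences. Put

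$$T_n=\frac{\Delta Bn^3}{\min\{q,n\}}.$$

### 2.2 Convex Analysis Preliminaries

For $0<\varepsilon\le1/2$, define the response to a price $\lambda$ by

$$a_i(\lambda)=\arg\min_{x\in X_i}\Big\{f_i(x)+\frac\varepsilon2(x-x_i(0))^2-\lambda x\Big\},\qquad S(\lambda)=\sum_ia_i(\lambda)-b.$$

**Lemma 1 (Price response).** Each $a_i$ is nondecreasing and $1/\varepsilon$-Lipschitz, and $S(-2)\le0\le S(2)$. For $|\lambda|\le2$,

$$F(\mathbf a(\lambda))\le F^*+n\varepsilon/2+2|S(\lambda)|.$$

*Proof.* The regularized cost is $\varepsilon$-strongly convex, which gives the first claim. It is $2$-Lipschitz, so $a_i(-2)=\underline x_i$ and $a_i(2)=\overline x_i$. For the last claim, compare the objective defining $a_i(\lambda)$ with its value at the $i$th coordinate of an optimizer, and sum over $i$. ∎

Define the *mismatch* $\omega(\mathbf r)=\min\{\sum_ir_i^+,\sum_ir_i^-\}$. It is $1$-Lipschitz in the $\ell_1$ norm, and

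$$\|\mathbf r\|_1=2\omega(\mathbf r)+|\mathbf 1^\top\mathbf r|.\tag{1}$$

## 3. The Low-Bit Allocation Algorithm

All agents run the same program, using a common bound $N\ge n$. The basic routine compares local residuals with a moving threshold.

**Routine Balance$(R,A)$.** The parameters are a scale $R>0$ and an integer $A\ge1$. Agent $i$ holds a number $r_i$. Set

$$\delta=\frac R{4N},\qquad\tau=\frac\delta{4\Delta}.$$

Split the *thresholds* $j\delta$, for integers $|j|<4N$, into $\lceil(8N-1)/(q-1)\rceil$ groups of size at most $q-1$. A *sweep* uses each group $\Theta$ for $B$ consecutive rounds of

$$\phi_i=Q(r_i):=\#\{\theta\in\Theta:\theta\le r_i\},\qquad\mathbf r\leftarrow\mathbf r-\tau L(k)\boldsymbol\phi.\tag{2}$$

The routine performs $256(A+1)\Delta N^2+1$ sweeps. Its duration is $O(AT_N)$ and does not depend on $R$.

We also use *flooding*. For $NB$ rounds, an agent sends $1$ if it started with $1$ or has heard $1$, and sends $0$ otherwise. On a $B$-connected sequence, all agents learn the OR of the initial bits.

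**Algorithm 1 (Safe low-bit allocation).**

*Phase 1: find a price.* The allocation stays at $\mathbf x(0)$. Set $I=\lceil\log(48/\varepsilon^2)\rceil$, $\lambda^-=-2$, $\lambda^+=2$, $\lambda^0=0$, $R=1/2$ and $y_i=x_i(0)$. Repeat the following $2I$ times.

1. Set $\lambda=(\lambda^-+\lambda^+)/2$ and $r_i=y_i-a_i(\lambda)$. Run Balance$(R,2)$.
2. Use two floods to test whether some $r_i>R$ and whether some $r_i<-R$.
3. If the first test succeeds, set $\lambda^-=\lambda$. Otherwise, if the second succeeds, set $\lambda^+=\lambda$.
4. If both fail, *accept*: set $y_i=a_i(\lambda)+r_i$ and $\lambda^0=\lambda$, and halve $R$.

Set $z_i=a_i(\lambda^0)$ if there were at least $I$ acceptances, and $z_i=a_i(\lambda^-)$ otherwise.

*Phase 2: move the resource.* For $s=0,\dots,\lceil\log(8/\varepsilon)\rceil$, do the following.

1. Put $R_s=2^{-s}/(2\rho)$. Let $z_i^s$ be the point of $[\underline x_i+R_s,\overline x_i-R_s]$ nearest to $z_i$.
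2. Set $r_i=x_i-z_i^s$ and run Balance$(R_s,A_s)$, keeping $x_i=z_i^s+r_i$ in every round. Here $A_0=2\rho$, and $A_s=3$ for $s\ge1$.

**Relation to existing protocols.** Threshold sweeps appear in [12], and shrinking quantizer scales in [6]. Phase 1 halves either a price interval or a quantity scale, an accounting idea from the two-party protocol of Tsitsiklis and Luo [13]. Inequality (4) below is a network analogue of the entropy inequality for monotone difference schemes [14].

## 4. Convergence Analysis

We first analyze one round of (2). From this we deduce safety, then the progress made by Balance, and finally the accuracy of the algorithm.

Call the $8N$ points $c=(j+\frac12)\delta$, with $-4N\le j<4N$, *levels*. In a given round, there is a *conflict at $c$* if an agent $i$ with $|r_i-c|\ge\delta/4$ hears an agent $j$ with $(\phi_j-Q(c))(r_i-c)<0$.

**Lemma 2 (One round).** Let $\mathbf r'$ result from (2) on an admissible graph, and let $c$ be a level.

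(i) The quantity $V_c(\mathbf r)=\|\mathbf r-c\mathbf 1\|_1$ does not increase. It falls by at least $2\tau$ if there is a conflict at $c$.

(ii) If there is no conflict at $c$, then $r_i\ge c+\delta/4$ implies $r_i'\ge c+\delta/4$, and $r_i\le c-\delta/4$ implies $r_i'\le c-\delta/4$.

(iii) Each of the conditions $\max_ir_i\le c$ and $\min_ir_i\ge c$ is preserved.

(iv) $\min\{r_i,-R\}\le r_i'\le\max\{r_i,R\}$.

*Proof.* Put $\kappa_i=\phi_i-Q(c)$ and $u_i=r_i-c-\delta\kappa_i/4$. If $\kappa_i\ne0$, then $r_i-c$ has the sign of $\kappa_i$, and $|r_i-c|\ge(|\kappa_i|-\frac12)\delta$. In that case $u_i$ has the same sign and $|u_i|\ge\delta/4$. In all cases, therefore, $|r_i-c|=|u_i|+\delta|\kappa_i|/4$.

The matrix $M=\mathrm{Id}-L/\Delta$ is doubly stochastic, and

$$r_i'-c=u_i+\frac\delta4\sum_jM_{ij}\kappa_j.\tag{3}$$

The triangle inequality gives

$$V_c(\mathbf r')\le\sum_i|u_i|+\frac\delta4\sum_j|\kappa_j|=V_c(\mathbf r).\tag{4}$$

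At a conflict, the terms $u_i$ and $\tau W_{ij}\kappa_j$ in (3) have opposite signs and magnitudes at least $\tau$. This proves (i). Parts (ii) and (iii) follow because all terms on the right of (3) then have the same sign or vanish.

For (iv), take the lowest level $c=-R+\delta/2$, for which every $\kappa_j\ge0$. Then $r_i'\ge c+u_i$. This bound equals $r_i$ if $\kappa_i=0$ and exceeds $c$ otherwise. The highest level gives the upper bound. ∎

**Lemma 3 (Feasibility in every round).** Algorithm 1 is safe.

*Proof.* During an outage, agents may disagree in Phase 1. However, its duration is fixed and it does not change $\mathbf x$. In Phase 2 all agents use the same predetermined $\tau$, so $\mathbf 1^\top L=0$ preserves the demand. Since $[z_i^s-R_s,z_i^s+R_s]\subseteq X_i$, Lemma 2(iv) preserves the boxes. ∎

**Lemma 4 (Balancing).** Suppose that the sequence is $B$-connected and that initially $\omega(\mathbf r)\le ANR$. At the end of Balance$(R,A)$:

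- if some $r_i>R$, then all entries are positive;
- if some $r_i<-R$, then all entries are negative.

In particular, $\omega(\mathbf r)\le nR$ at the end.

*Proof.* Suppose that finally $\max_ir_i>R$ and $\min_ir_i\le0$. By Lemma 2(iii), we have $\max_ir_i>R-\delta/2$ and $\min_ir_i<\delta/2$ throughout.

*Step 1: Many thresholds are clear.* At the start of a sweep, call a positive threshold $\theta$ *clear* if no entry lies in $(\theta-3\delta/4,\theta+3\delta/4)$. Each agent excludes at most two of the $4N-1$ positive thresholds, so at least $N$ are clear. Each has agents above and below it.

*Step 2: Each clear threshold causes a conflict.* Suppose that the sweep has no conflict at either level $\theta\pm\delta/2$. By Lemma 2(ii), the upper agents stay at or above $\theta+3\delta/4$, and the lower agents stay at or below $\theta-3\delta/4$. During the $B$ rounds with $\theta\in\Theta$, some upper agent hears a lower agent $j$. Then $\phi_j<Q(\theta+\delta/2)$, which is a conflict after all.

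*Step 3: Counting sweeps.* At least $N/2$ levels have a conflict in each sweep. Hence each sweep lowers $\sum_cV_c$ by at least $N\tau=R/(16\Delta)$. Since $\mathbf 1^\top\mathbf r$ is constant, (1) bounds the total decrease by the initial value of

$$2\sum_c\omega(\mathbf r-c\mathbf 1)\le16(A+1)N^2R.$$

This allows at most $256(A+1)\Delta N^2$ sweeps, a contradiction.

The second assertion follows in the same way from the negative thresholds. ∎

**Theorem 1 (Upper bound).** Let $0<\varepsilon\le1/2$. Algorithm 1 is safe and takes $O(T_N(\rho+\log(1/\varepsilon)))$ rounds. On every admissible $B$-connected sequence, it ends with $\overline F(\mathbf x)\le n\varepsilon$.

*Proof.* Safety is Lemma 3. The round count follows by adding the durations of the calls and floods.

*Step 1: The price search.* We claim that Phase 1 maintains

$$\mathbf 1^\top\mathbf y=b,\qquad\|\mathbf y-\mathbf a(\lambda^0)\|_\infty\le2R,\qquad S(\lambda^-)\le0\le S(\lambda^+).$$

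These relations hold initially. By monotonicity, the residuals $y_i-a_i(\lambda)$ are all at most $2R$ if $\lambda\ge\lambda^0$, and all at least $-2R$ otherwise. Thus $\omega(\mathbf r)\le2nR$ and Lemma 4 applies. Since $\mathbf 1^\top\mathbf r=-S(\lambda)$, a successful test identifies the sign of $S(\lambda)$ correctly. An acceptance has $\|\mathbf r\|_\infty\le R$, so it also preserves the relations.

After at least $I$ acceptances, $|S(\lambda^0)|\le n2^{-I}$. Otherwise the price interval was halved at least $I$ times, and Lemma 1 gives $|S(\lambda^-)|\le4n2^{-I}/\varepsilon$. In both cases,

$$|\mathbf 1^\top\mathbf z-b|\le n\varepsilon/12,\qquad F(\mathbf z)\le F^*+2n\varepsilon/3.$$

*Step 2: Moving the resource.* Initially $\omega(\mathbf x-\mathbf z^0)\le n=A_0nR_0$. If Lemma 4 applies in stage $s$, the stage ends with $\omega(\mathbf x-\mathbf z^s)\le nR_s$. Since $\|\mathbf z^s-\mathbf z^{s+1}\|_1\le nR_{s+1}$, the next stage starts with mismatch at most $3nR_{s+1}$. The lemma therefore applies in every stage.

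In the last stage, $R_s\le\varepsilon/16$ and $\|\mathbf z^s-\mathbf z\|_1\le nR_s$. By (1),

$$\|\mathbf x-\mathbf z\|_1\le4nR_s+n\varepsilon/12\le n\varepsilon/3.$$

The costs are $1$-Lipschitz, so $\overline F(\mathbf x)\le n\varepsilon$. ∎

**Corollary 1 (Exact linear convergence).** There are absolute constants $c,C>0$ and a safe protocol such that, on every admissible $B$-connected sequence, $\overline F(\mathbf x(k))\le n2^{-ck/T_N}$ for all $k\ge C\rho T_N$.

*Proof.* For $j=0,1,\dots$, run Algorithm 1 on a private copy of $\mathbf x(0)$ with $\varepsilon=2^{-\rho2^j}$. Adopt its result when the run ends. The results are feasible and the ending times are common, so this protocol is safe. Run $j$ ends by time $O(\rho2^jT_N)$, which gives the rate. ∎

**Remark 1 (Unknown size and connectivity).** If run $j$ uses $j+1$ in place of both $N$ and $B$, the protocol remains safe, and its guesses are eventually valid. Hence $\overline F(\mathbf x(k))\to0$ without knowledge of $n$ or $B$.

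## 5. A Matching Lower Bound

The argument has three stages. We derive a Laplacian form for every safe protocol, introduce an energy that measures its progress, and construct connected graphs on which this energy grows slowly.

### 5.1 Safety Forces a Laplacian Form

A protocol may gather information for a long time before changing its allocation, so the current allocation need not reflect its progress. We track a different vector. Fix an instance and a horizon $K$. Given the graphs before round $k$, let $\hat{\mathbf x}(k)$ be the allocation *at time $K$* if rounds $k,\dots,K-1$ have no links. Thus $\hat{\mathbf x}(K)=\mathbf x(K)$.

**Theorem 2 (Laplacian form).** Let $n\ge3$ and let the protocol be safe. Then $\hat{\mathbf x}(0)=\mathbf x(0)$. For each $k<K$, the graphs before round $k$ determine a real function $h_k$ on the alphabet such that

$$\hat{\mathbf x}(k+1)=\hat{\mathbf x}(k)-L(k)\,h_k(\boldsymbol\phi(k))\tag{5}$$

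for every admissible graph with integer weights in round $k$.

*Proof.* *Step 1: No links.* The difference $\hat x_i(0)-x_i(0)$ depends only on the data of agent $i$. These differences sum to zero, and the agents' data can be varied independently. Each difference is therefore constant. If every agent starts at the lower end of its box, the feasible set is a single point. Hence the constants vanish.

*Step 2: Additivity.* Fix the graphs before round $k$, and with them the symbols $\phi_i=\phi_i(k)$. Let $d_i(\mu)$ be the value of $\hat x_i(k+1)-\hat x_i(k)$ when agent $i$ receives the multiset $\mu$ in round $k$. This is well defined because the agent hears nothing afterwards. We have $d_i(\emptyset)=0$. For the receptions $\mu_i$ on any admissible graph, safety gives

$$\sum_id_i(\mu_i)=0.\tag{6}$$

For $i\ne j$ and $1\le w\le\Delta$, write $t_{ij}^w=d_i(\{(\phi_j,w)\})$. Applying (6) to a single symmetric edge gives $t_{ij}^w=-t_{ji}^w$.

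Given any admissible graph and an agent $i$, consider the symmetric star that joins $i$ to each agent $j$ it hears, with weight $W_{ij}$. This star is admissible and gives $i$ the same reception. Applying (6) to it yields

$$d_i(\mu_i)=\sum_{j:W_{ij}>0}t_{ij}^{W_{ij}}.\tag{7}$$

*Step 3: A potential.* A directed triangle with unit weights gives $t_{ij}^1+t_{jl}^1+t_{li}^1=0$. Hence $t_{ij}^1=H_j-H_i$, where $H_1=0$ and $H_j=t_{1j}^1$ for $j\ne1$. If $\phi_j=\phi_l$, any third agent $i$ has $t_{ij}^1=t_{il}^1$, so $H_j=H_l$. We may therefore write $H_i=h_k(\phi_i)$.

*Step 4: Weights.* Let $w+1\le\Delta$. Let $i$ hear $j$ with weight $w+1$, and let $j$ hear $i$ with weight $w$. Let $l$ hear $i$, and $j$ hear $l$, both with weight $1$. This graph is admissible, so (6) and (7) give

$$t_{ij}^{w+1}+t_{ji}^w+t_{jl}^1+t_{li}^1=0.$$

Thus $t_{ij}^{w+1}=t_{ij}^w+t_{ij}^1$. By induction, $t_{ij}^w=w(H_j-H_i)$ for integer $w$. Now (7) is (5). ∎

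### 5.2 An Energy for the Sorted Error

The mechanism behind the bound resembles the cubic cost of spreading mass along a line by local moves, studied in [15, 16]. Here transfers may have any size and sign, and several may occur at once. The following energy allows for both.

For sequences $U,V$ indexed by $0,\dots,n$ and vanishing at both ends, put $\partial U_m=2U_m-U_{m-1}-U_{m+1}$ and

$$D(U,V)=\sum_{m=1}^n(U_m-U_{m-1})(V_m-V_{m-1})=\sum_{m=1}^{n-1}\partial U_m\,V_m.$$

Write $D(U)=D(U,U)$.

For a zero-sum vector $\mathbf e$, let $P_m=P_m(\mathbf e)$ be the sum of its $m$ largest entries. Then $g_m=\partial P_m\ge0$ is the gap between ranks $m$ and $m+1$. The parabola $Y_m=m(n-m)/2$ corresponds to entries with unit gaps.

Fix $s>0$, and let $U$ be the least concave majorant of $sY-P$. Define

$$\mathcal E_s(\mathbf e)=D(U),\qquad\sigma=U-sY+P\ge0,\qquad p_m=\sigma_m+s.$$

The energy $\mathcal E_s$ vanishes when $P\ge sY$. A least concave majorant bends only at contact points, so $\partial U_m>0$ implies $\sigma_m=0$.

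**Lemma 5 (Energy growth).** For $0<m<n$,

$$g_m\le2p_m,\qquad p_{m\pm1}\le2p_m.\tag{8}$$

Moreover, let $0<\alpha\le1$ and $E\subseteq\{1,\dots,n-1\}$. Suppose that a zero-sum vector $\mathbf e'$ satisfies

$$P_m(\mathbf e')\ge P_m-\alpha p_m\mathbf 1_E(m)\quad\text{for all }m.\tag{9}$$

Then $\mathcal E_s(\mathbf e')\le\mathcal E_s(\mathbf e)+4\alpha s^2|E|$.

*Proof.* We have $\partial\sigma_m=\partial U_m-s+g_m$, that is,

$$\sigma_{m-1}+\sigma_{m+1}+\partial U_m+g_m=2\sigma_m+s.$$

All four terms on the left are nonnegative, which proves (8). If $\partial U_m>0$, the right side equals $s$. Hence $0\le\partial U_m\le s$ for all $m$.

Let $V=U+\alpha s\mathbf 1_E$. By (9) and $\alpha\le1$, we have $sY-P(\mathbf e')\le V$. The new majorant $U'$ therefore satisfies $U_m'\le V_m$ wherever $\partial U_m'>0$. It follows that $D(U')\le D(U',V)$, and Cauchy–Schwarz gives $D(U')\le D(V)$. Finally, $D(\mathbf 1_E)\le2|E|$, so

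$$D(V)\le D(U)+2\alpha s^2|E|+2\alpha^2s^2|E|.\qquad∎$$

### 5.3 Slow Connected Graphs

Links between agents with equal symbols move no resource. As in the one-bit adversary of [11], we use such links for most of the connectivity. The remaining links must be chosen so that no transfer, however large, helps much.

If $\Delta<400$, set $\alpha=1$. Otherwise set $w_0=\lfloor(\Delta-2)/32\rfloor$ and $\alpha=12/w_0$. In both cases, $\alpha\le\min\{1,420/\Delta\}$.

**Lemma 6 (One slow round).** Let $\Delta\ge\min\{q+1,400\}$. For every zero-sum $\mathbf e$, symbol vector $\boldsymbol\phi$, function $h$ and $s>0$, there is a connected symmetric admissible graph with integer weights such that

$$\mathcal E_s(\mathbf e-Lh(\boldsymbol\phi))\le\mathcal E_s(\mathbf e)+4\alpha s^2\min\{q,n\}.$$

*Proof.* Join the agents of each symbol class by a path with unit weights. These paths move nothing and leave at most $\min\{q,n\}$ components.

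*Case 1: $\Delta<400$.* Here $\Delta\ge q+1$. Transfers add over edges, so we may add edges one at a time and update the vector after each.

While the graph is disconnected, sort the current vector. Choose consecutive ranks $m,m+1$ in different components, and join them by a unit edge. No $P_j$ with $j\ne m$ decreases. The larger of the two new entries is at least their mean, so $P_m$ decreases by at most $g_m/2\le p_m$. By Lemma 5, this edge raises the energy by at most $4s^2$.

We add fewer than $\min\{q,n\}$ edges, and all degrees remain at most $q+1$.

*Case 2: $\Delta\ge400$.* Label the agents so that $e_1\ge\dots\ge e_n$. Choose a minimal set $E$ such that the edges $\{m,m+1\}$, $m\in E$, connect the classes. Then $|E|<\min\{q,n\}$.

*Step 1: Choice of weights.* Put $\beta_m=h(\phi_m)-h(\phi_{m+1})$. An edge $m\in E$ of weight $w_m$ carries the flow $J_m=w_m\beta_m$. Set $J_m=0$ for $m\notin E$. The new vector is

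$$e_i'=e_i+J_{i-1}-J_i.$$

Call $m\in E$ *heavy* if $\beta_m>\alpha p_m$. Give all other edges weight $1$.

Process the heavy edges in increasing order. If $m-1$ is heavy and $w_0\beta_m>J_{m-1}/4$, take $w_m=16w_0$. Otherwise take $w_m=w_0$. The flows of adjacent heavy edges then differ by a factor of at least $4$. All weighted degrees are at most $32w_0+2\le\Delta$.

By (8), a heavy edge has $J_m>12p_m\ge6g_m$. A neighboring index $m'=m\pm1$ that is not heavy has $J_{m'}\le\alpha p_{m'}\le2p_m\le J_m/4$. Hence, for each neighbor $m'$ of a heavy edge $m$,

$$\text{either }J_{m'}\le J_m/4,\quad\text{or }m'\text{ is heavy and }J_{m'}\ge4J_m.\tag{10}$$

*Step 2: Verification of (9).* The first $m$ entries of $\mathbf e'$ sum to $P_m-J_m$. This proves (9) unless $m$ is heavy.

Let $m$ be heavy. Move left from $m$ while the flows increase, and stop at $i\le m$. Likewise move right, and stop at $j\ge m$. By (10), all edges from $i$ to $j$ are heavy, and

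$$e_i'\le e_i-\tfrac34J_i,\qquad e_{j+1}'\ge e_{j+1}+\tfrac34J_j.$$

The flows grow by factors of at least $4$ from $m$ toward both ends. Therefore

$$e_i-e_{j+1}=\sum_{l=i}^jg_l\le\frac16\cdot\frac43(J_i+J_j).$$

Combining these bounds gives

$$e_{j+1}'-e_i'\ge\big(\tfrac34-\tfrac29\big)(J_i+J_j)\ge J_m.$$

Replace $i$ by $j+1$ in the set $\{1,\dots,m\}$. The resulting $m$ entries of $\mathbf e'$ sum to at least $P_m$. Thus (9) also holds for heavy $m$, and Lemma 5 completes the proof. ∎

**Theorem 3 (Optimal convergence time).** Let $n\ge17$, $\Delta\ge\min\{q+1,400\}$ and $0<\varepsilon\le2^{-11}$. There are absolute constants $c,C>0$ such that

$$c\,T_n\log\frac1\varepsilon\le K^*\le C\,T_n\Big(\rho+\log\frac1\varepsilon\Big).$$

In particular, $K^*=\Theta(T_n\log(1/\varepsilon))$ whenever $\rho=O(\log(1/\varepsilon))$. For one bit and any $\Delta\ge3$, this is $\Theta(\Delta Bn^3\log(1/\varepsilon))$.

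*Proof.* The upper bound is Theorem 1 with $N=n$. For the lower bound, fix a safe protocol that guarantees accuracy $n\varepsilon$ at time $K$.

*Step 1: The instance.* Take

$$X_i=[-\tfrac12,\tfrac12],\qquad x_i(0)=0,\qquad f_i(x)=\tfrac12(x+v_i)^2,\qquad v_i=\frac{n+1-2i}{2n}.$$

Assumption 1 holds, the optimizer is $-\mathbf v$, and $F^*=0$. Put $\mathbf e(k)=\hat{\mathbf x}(k)+\mathbf v$. By Theorem 2, this zero-sum vector evolves as in (5), and $P(\mathbf e(0))=Y/n$.

Call round $k$ *active* if $B$ divides $k+1$. We use a connected graph in each active round and no links in the other rounds. The sequence is then $B$-connected.

*Step 2: One block.* Let

$$\ell=\Big\lfloor\frac{n^3}{288\,\alpha\min\{q,n\}}\Big\rfloor.$$

Since $n\ge17$, we have $\ell\ge1$, and hence $B\ell=\Omega(T_n)$.

Suppose that $P\ge sY$ at some time. In the next $\ell$ active rounds, choose the graphs by Lemma 6. This is possible because $\boldsymbol\phi(k)$ and $h_k$ are determined before the graph of round $k$. Throughout this block, $\mathcal E_s\le s^2n^3/72$.

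Take $m=\lfloor n/2\rfloor$, so that $Y_m\ge n^2/9$. Cauchy–Schwarz on each side of $m$ gives

$$\mathcal E_s\ge\frac{U_m^2}m+\frac{U_m^2}{n-m}=\frac{nU_m^2}{2Y_m}.$$

Thus $U_m\le sY_m/2$, and so $P_m\ge sY_m/2$. By concavity, $P_j\ge sj(n-m)/4$ for $j\le m$, and $P_j\ge s(n-j)m/4$ for $j\ge m$. Both bounds are at least $sY_j/4$. Hence $P\ge(s/4)Y$ throughout the block.

*Step 3: Iteration.* Repeat Step 2 with $s=1/n,\ 1/(4n),\dots$. At most $j=\lceil K/(B\ell)\rceil$ blocks cover the first $K$ rounds. Therefore

$$\|\mathbf e(K)\|_1\ge2P_m(\mathbf e(K))\ge\frac{2n}9\,4^{-j}.$$

It follows that

$$n\varepsilon\ge\overline F(\mathbf x(K))=\tfrac12\|\mathbf e(K)\|_2^2\ge\frac{\|\mathbf e(K)\|_1^2}{2n}>\frac n{64}\,16^{-j}.$$

So $j>(\log(1/\varepsilon)-6)/4$. Since $\log(1/\varepsilon)\ge11$,

$$K\ge B\ell(j-1)\ge\frac{B\ell}{44}\log\frac1\varepsilon.\qquad∎$$

**Remark 2 (Total communication).** In the tight range of Theorem 3, the optimal number of bits broadcast per agent has order

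$$\Delta Bn^3\,\frac{\log q}{\min\{q,n\}}\log\frac1\varepsilon.$$

For $\Delta\ge400$, this is minimized up to constants at $q=n$, and the choice $q=2$ loses a factor $\Theta(n/\log n)$. The savings reported in the experiments of [1] therefore cannot become a worst-case guarantee.

**Remark 3 (Undirected networks).** The cubic bound does not depend on directions or weights. Suppose that safety is required only on undirected graphs with unit weights and degrees at most $2q+1$. Steps 1 and 2 of Theorem 2 still apply. The transfer $t_{ij}^1$ is antisymmetric and depends on $j$ only through $\phi_j$. It therefore vanishes inside every class with at least three members.

Start Case 1 of Lemma 6 with paths in these classes only. There are at most $\min\{2q,n\}$ components, so the energy bound at most doubles. For $n\ge24$, the same proof gives $\Omega(Bn^3\log(1/\varepsilon)/\min\{q,n\})$. For one bit, the active graphs are trees of degree at most $5$.

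**Remark 4 (The cost of safety).** Consider the quadratic instances above with arbitrary unknown $|v_i|\le1/2$. The agents can flood $O(\log(1/\varepsilon))$ bits of each $v_i$ in turn, and then switch together to the optimum of the rounded problem. This takes $O(Bn^2\log(1/\varepsilon))$ one-bit rounds. It is feasible on $B$-connected sequences, but a longer outage can make it violate the demand. The extra factor $n$ thus arises from requiring short messages and safety together.

## 6. Conclusions and Future Work

Single-bit broadcasts suffice to solve convex resource allocation at a linear rate while all constraints hold in every round. Their worst-case cost is cubic in the number of agents, and no deterministic safe protocol avoids it. With $q$ symbols, the optimal dependence on the network size is $n^3/\min\{q,n\}$.

Some cases remain open. We have not shown that the additive term $\rho T_n$ is necessary for boxes of very unequal widths, and the lower bound does not cover $\Delta<\min\{q+1,400\}$. The model also excludes agents that see their links before sending. Randomized protocols against a graph sequence fixed in advance, and vector-valued resources, may have different optimal rates.

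## References

[1] M. Doostmohammadian, S. Pequito, Low-bit distributed constrained optimization with application to optimal scheduling and allocation, arXiv:2610.24431.

[2] Y. C. Ho, L. Servi, R. Suri, A class of center-free resource allocation algorithms, *Large Scale Systems* 1 (1980).

[3] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, *J. Optim. Theory Appl.* 129 (2006).

[4] A. Cherukuri, J. Cortés, Distributed generator coordination for initialization and anytime optimization in economic dispatch, *IEEE Trans. Control Netw. Syst.* 2 (2015).

[5] T. T. Doan, A. Olshevsky, Distributed resource allocation on dynamic networks in quadratic time, *Systems Control Lett.* 99 (2017).

[6] T. Li, M. Fu, L. Xie, J.-F. Zhang, Distributed consensus with limited communication data rate, *IEEE Trans. Automat. Control* 56 (2011).

[7] A. Olshevsky, Consensus with ternary messages, *SIAM J. Control Optim.* 52 (2014).

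[8] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, On distributed averaging algorithms and quantization effects, *IEEE Trans. Automat. Control* 54 (2009).

[9] A. Olshevsky, J. N. Tsitsiklis, A lower bound for distributed averaging algorithms, arXiv:1003.5941.

[10] M. Dinitz, J. Fineman, S. Gilbert, C. Newport, Load balancing with bounded convergence in dynamic networks, *IEEE INFOCOM* (2017).

[11] T. Blanc, G. A. Di Luna, G. Viglietta, Computing in anonymous dynamic networks with one-bit communications, arXiv:2607.08358.

[12] N. Castronuovo, A. Dennunzio, L. Margara, From one bit to logarithmic messages: efficient computation in anonymous dynamic networks, arXiv:2612.40541.

[13] J. N. Tsitsiklis, Z.-Q. Luo, Communication complexity of convex optimization, *J. Complexity* 3 (1987).

[14] M. G. Crandall, A. Majda, Monotone difference approximations for scalar conservation laws, *Math. Comp.* 34 (1980).

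[15] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick, Maximum overhang, *Amer. Math. Monthly* 116 (2009).

[16] L. Florescu, Y. Peres, M. Z. Rácz, Optimal control for diffusions on graphs, *SIAM J. Discrete Math.* 32 (2018).
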